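# Under SETH, Exhaustive Search is Nearly Optimal for Quoridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quoridor is a two-player board game in which pawns race across an $n\times n$ grid while the players lay walls. It was recently shown to be PSPACE-complete, by reductions that give the players an unbounded number of walls. We study arbitrary positions with $k$ walls left in hand, where any number may already stand on the board. For fixed $k$, exhaustive search finds the winner in time $O(n^{2k+4})$. We show that the Strong Exponential Time Hypothesis (SETH) rules out time $O(n^{2k+2-\varepsilon})$, for every $k\ge1$ and every division of the walls between the players. For unrestricted $k$, exhaustive search takes time $2^{O(n^2)}$, and the Exponential Time Hypothesis (ETH) rules out $2^{o(n^2/\log^2 n)}$. Without any hypothesis, we show that Quoridor is AW[P]-hard in the parameter $k$, and P-complete even when no walls remain in hand.

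## 1 Introduction

Quoridor, designed by Mirko Marchesi and published in 1997, is a race between two pawns whose owners may obstruct each other with a limited supply of walls. Demaine and Hearn [7] listed its complexity as open. Drop, Rin and van der Velde [8] proved the $n\times n$ game PSPACE-complete by reduction from a formula game of Schaefer [13]. Carboni and Muscillo [5] gave an independent proof from Hex, which also covers Maze Attack, Pinko Pallino and Blockade.

These results leave open whether Quoridor can be solved much faster than by listing its positions. In both reductions the number of walls in hand grows with the instance, so they say nothing about players who hold ten walls each, or none. Both also use a board whose side is at least linear in the size of the instance. They therefore cannot give a lower bound beyond $2^{O(n)}$, although there are $2^{\Theta(n^2)}$ positions.

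The aim of the present work is to find how the cost of solving Quoridor depends on the supply of walls. Our main finding is that, under SETH, exhaustive search is optimal to within a factor $n^{2+\varepsilon}$ for every fixed nonzero supply. Lower bounds whose exponent grows with the number of pieces are known for some games on arbitrary graphs, such as pebble games [2] and Cops and Robbers [4]. Parameterized results for board games have mostly concerned wins within a given number of moves [3, 14]. Here the board is a grid, only two pieces move, and the length of play is unrestricted.

Sections 1.1 and 1.2 give the rules and the results. Section 2 introduces our tools, Section 3 contains the reductions, and Section 4 discusses what remains open.

### 1.1 Game rules

White (she) wins when her pawn reaches the top rank, and Black (he) wins when his reaches the bottom rank. A turn consists of moving one's pawn or placing a wall from one's supply. Endless play is a draw.

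A wall has length 2 and lies along the borders between squares. Its *slot* is its midpoint together with its orientation. Two walls *conflict* if they overlap or have the same midpoint. Thus a wall may end against the middle of another, or pass between two walls that meet end to end. A new wall must not conflict with an old one, and must leave each pawn a route to its goal. Walls are never removed.

A pawn may step to an empty adjacent square not separated from it by a wall. If that square holds the opposing pawn, it may *jump* to the square directly behind. If a wall or the edge of the board prevents this, it may instead land on either side of the opposing pawn, walls permitting. A player with no legal move passes; this never happens in the positions we construct.

### 1.2 Results

As in [8], the problem QUORIDOR asks whether White has a winning strategy in a given position on an $n\times n$ board. We write QUORIDOR$(a,b)$ for its restriction to positions where White has $a$ walls in hand and Black has $b$, and we put $k=a+b$. We may assume $a,b\le n^2$. The following bounds are routine.

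**Theorem 1.** *For fixed $a$ and $b$, QUORIDOR$(a,b)$ can be decided in time $O(n^{2k+4})$. QUORIDOR can be decided in time $2^{O(n^2)}$.*

*Proof.* There are $O(n^{2j})$ ways to add $j\le k$ walls and divide them between the players. Each gives $O(n^4)$ positions. A position has $O(1)$ pawn moves and, if $j<k$, also $O(n^2)$ wall moves. Legality is read from a connectivity table computed once for each set of walls. So the game graph has size $O(n^{2k+4})$, and retrograde analysis solves it in linear time. In general the graph has size $2^{O(n^2)}$. ∎

SETH states that for every $\delta>0$ there is an $r$ such that $r$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$. ETH states that 3-SAT cannot be solved in time $2^{\delta v}$ for some $\delta>0$ [10, 11]. Our main result is the following.

**Theorem 2.** *Fix $a,b\ge0$ with $k=a+b\ge1$, and fix $\varepsilon>0$. If QUORIDOR$(a,b)$ can be decided in time $O(n^{2k+2-\varepsilon})$, then for some $\delta>0$ the satisfiability of Boolean circuits with $v$ inputs and $s$ gates can be decided in time $2^{(1-\delta)v}s^{O(1)}$. In particular, SETH fails.*

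Under SETH, the best exponent for ten walls each therefore lies between 42 and 44. Since the conclusion concerns arbitrary circuits, a deterministic algorithm with exponent below 42 would also prove NEXP $\not\subseteq$ P/poly, by a theorem of Williams [15].

**Theorem 3.** *Under ETH, QUORIDOR cannot be decided in time $2^{o(n^2/\log^2n)}$, even when the two supplies are equal.*

We also describe exactly what $k$ walls can compute. A ***$k$-register game*** is played by moving a token through a directed acyclic graph. It has registers $x_1,\dots,x_k$ of $\ell$ bits each, where $k$ and $2^\ell$ count towards the input size. There are three kinds of node:

- *choice nodes*, at which a specified player picks one of two successors;
- *write nodes* "$x_i:=u$", with one successor;
- *leaves*, which either name the winner or say "White wins if and only if bit $t$ of $x_i$ is $\beta$".

Along each path from the start node, the write nodes assign $x_1,x_2,\dots,x_j$ in this order, for some $j\le k$. The leaf may refer only to one of these registers.

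**Theorem 4.** *For all $a,b\ge0$, QUORIDOR$(a,b)$ and the problem of deciding $(a+b)$-register games reduce to each other in polynomial time. The reductions are uniform in $a$ and $b$, and the polynomial does not depend on them.*

**Corollary 5.** *QUORIDOR$(a,b)$ is P-complete under logspace reductions for all fixed $a,b$, including $a=b=0$. QUORIDOR is AW[P]-hard when parameterized by the number of walls in hand.*

Letting $k$ grow also recovers PSPACE-hardness. In every position we construct, one player has a forced win, and no legal wall can ever lengthen either pawn's shortest route. Apart from using up a turn, the walls matter only through their effect on jumps.

## 2 Preliminary constructions and definitions

### 2.1 Corridors

We need to turn a drawing into corridors that cannot be obstructed. The use of perpendicular walls for this purpose is taken from [8], and a device for correcting parity appears in [5].

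Let $G$ be a connected subgraph of the square lattice. Enlarge it by a factor of 15 and lay it on the board, so that it covers a set of squares forming paths of width one. A ***niche*** is a dead end, two squares deep, attached to the side of such a path at least six squares from every vertex of $G$. The covered squares and the niches form the ***track***.

Some vertices of $G$ may be marked, provided they have edges to the west, north and east, and none to the south. The ***door*** of a marked vertex is the vertical slot centred at the south-east corner of its square. A wall there *closes* the door and cuts only one connection of the track, the one leading east from the vertex.

**Lemma 6.** *Niches and walls can be placed so that the walls enclose the track without cutting it, and the doors are the only free slots that cut it. No other free slot conflicts with a door.*

*Proof.* Divide the boundary of the covered squares into maximal straight pieces, and divide these again at the midpoints of the doors. Each piece has length at least 14, or else is the tip of a dead end and has length 1.

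On each long piece of odd length, attach a niche at the seventh unit from one end. Now every piece has even length or is a tip. Cover each even piece exactly by walls. Cover each tip by a wall whose other half projects away from the track. A tip on the edge of the board needs no wall.

Wherever two collinear boundary walls meet, add a ***rib***: a perpendicular wall outside the track with one end at the meeting point. At the midpoint of a door, place instead a horizontal wall centred one unit to the south.

These walls do not conflict. All lie within distance 2 of the corridor they serve, parallel corridors are 15 apart, and niches are far from the vertices. Ribs are at least 2 from the ends of their own piece. Perpendicular ribs near an inner corner have midpoints $(2i,1)$ and $(1,2j)$ relative to that corner, and these are distinct.

A wall that cuts the track is centred at a point touching two or three track squares. If there are three, the point is an inner corner, and the wall overlaps one of the two boundary walls ending there. If there are two, the boundary is straight at that point. The wall then shares its midpoint with a boundary wall, or overlaps a rib, or closes a door.

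Finally, three slots conflict with a door. The horizontal one overlaps the boundary. The one to the north is centred at an inner corner. The one to the south shares its midpoint with the wall that replaced the rib. ∎

### 2.2 Leapfrogging

Suppose that two adjacent pawns head the same way along a corridor, with the rear pawn to move. It jumps to the front, after which the other pawn can do the same. We call this ***leapfrogging***. Each pawn stays on squares of one checkerboard colour.

If the track continues straight beyond the front pawn, the jumper must go straight, even at a junction or into a dead end. This is the rule behind *railroading* in [8]. If the track does not continue straight, the jumper chooses among the side openings. A wall placed directly behind the front pawn changes the first situation into the second.

### 2.3 The rail game

The ***rail game*** is played with one token on an $m\times m$ array of tiles. The token enters a tile from the west or south and leaves to the east or north. One player is the ***driver*** and the other is the ***passenger***. White and Black hold $a$ and $b$ walls. The tiles are as follows.

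- **Cross.** The token continues in the direction in which it entered.
- **East, North.** The token leaves in the named direction.
- **Choice.** The driver picks the exit.
- **End.** The driver loses.
- **Door.** The tile has a door, initially open. The driver wins if it is closed and loses if it is open.
- **Stop.** Starting with the driver, the players take turns either to *spend* one of their own walls or to *leave*. A spent wall closes one open door anywhere in the array, or is wasted, as the spender wishes. The stop ends as soon as someone leaves. If an odd number of walls was spent there, the token exits north. If the number was even, it exits east and the players exchange roles.

The top row and the right column consist of End tiles. The token first enters the south-west tile from the west, with White driving. The game is finite and has no draws, so one player has a winning strategy.

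### 2.4 Modules

A ***module*** is a square array of tiles with labelled *inputs* on its west side and labelled *outputs* on its north side. A token entering at an input must either finish the game inside or leave at an output. A module can be enlarged by adding Cross tiles above it and to its right.

End, Door and North tiles are modules of side 1. A Choice or Stop tile gives a module of side 2 with two outputs: put a North tile to its right and Cross tiles above both.

**Lemma 7.**

*(a) (Wiring.) Given modules $M_1,\dots,M_g$, we may connect outputs of each module to inputs of later ones, allowing several outputs to lead to one input. The result is a module whose side is the sum of their sides.*

*(b) (Selection.) Suppose that $q^2$ modules $M_u$ have side at most $t$, have the same input labels, and draw their output labels from a common set, with at most $p$ labels in all. Then there is a module of side $O(q(t+p))$ that acts as follows. A token entering at input $\alpha$ goes to input $\alpha$ of a module $M_u$ picked by the driver. If it leaves $M_u$ at output $\omega$, it leaves the whole module at output $\omega$.*

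*Proof.* (a) Place the modules in order along the diagonal, and fill the rest with Cross tiles. For each connection, put an East tile where the column of the output meets the row of the input. That column contains no other added tile. That row contains only Cross and East tiles before the input.

(b) Arrange the modules in a $q\times q$ pattern. For each input label $\alpha$, reserve one row at the bottom and one column to the left of each column of modules. For each output label $\omega$, reserve one row above each row of modules and one column at the far right. Place tiles as follows, with Cross tiles everywhere else.

- The $\alpha$-row has a Choice tile at each $\alpha$-column, except for a North tile at the last one.
- Each $\alpha$-column has a Choice tile level with input $\alpha$ of each module immediately to its right, except for an East tile at the top module.
- Each output $\omega$ of a module runs north to an East tile in the next $\omega$-row.
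- Each $\omega$-row has a North tile in the $\omega$-column.

The driver picks a column of modules and then a module in it. All other movement is forced. ∎

In (a), North tiles at the end of the list can merge outputs with the same label, and North tiles at the beginning can give one input several labels. A module without outputs becomes a rail game if we wire a North tile in front of it and add the border of End tiles.

A ***swap*** is a Stop whose north exit leads to an End. Consider a player who always leaves a swap at the first opportunity. Either the roles are exchanged with nothing spent, or the opponent spends a wall as driver and loses. All our strategies treat swaps in this way.

By tracking who drives on each connection and inserting swaps, we can implement the instructions "$X$ chooses", "$X$ becomes the driver" and "$X$ wins" with modules of constant side. We do so without further comment.

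## 3 Proof

### 3.1 Proof outline

The central step is the following.

**Proposition 8.** *From an $m\times m$ rail game with $a+b\le m^2$, one can construct a Quoridor position with the same supplies and $n=O(m)$ in which the winner of the rail game has a winning strategy. The construction can be carried out in logarithmic space, and also in time $m^2\log^{O(1)}m$.*

Both pawns run through the same network, in which every forward route to the finish has the same length. They leapfrog, and together they act as the token. A player who fails to jump falls behind for good. Placing a wall is therefore fatal, except at a Stop, where the pawns briefly run level in separate corridors.

The main difficulty is that a player might turn aside at a crossing and hope to catch the opponent where the routes meet again. Lemma 10 shows that the opponent can always prevent this.

We then use the rail game to store values. A square block of $2^\ell$ doors needs side only $O(2^{\ell/2}\ell)$, and one wall records $\ell$ bits by closing one of them. So each wall holds almost $2\log_2 n$ bits. The location of the token holds as many again, which accounts for the exponent $2k+2$.

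### 3.2 Proof details

#### 3.2.1 Position construction and terminology

We first draw a directed lattice graph. A path is written as its starting point followed by its steps N, E, S, W.

Tile $(i,j)$, for $1\le i,j\le m$, has its ***hub*** at $i(12,4)+j(4,12)$. In local coordinates the hub is $o=(0,0)$. The west and south entrances are $(-1,0)$ and $(0,-1)$, and the east and north exits are $(5,1)$ and $(3,3)$. Put $f=(2,0)$ and $c=(3,1)$.

Let *In* denote the two paths $(-1,0)$ E and $(0,-1)$ N. Let *Out* denote the two paths $c$ EE and $c$ NN. The ***core*** of each tile is given below, and four of the cores are drawn in Figure 1.

| Tile | Paths of the core |
|---|---|
| Cross | $(-1,0)$ E⁶N; $(0,-1)$ N⁴E³ |
| East | *In*; $o$ EENE; *Out* |
| North | *In*; $o$ EEEN; *Out* |
| Choice | *In*; $o$ EE; $f$ NNNE; $f$ SEEENN |
| Stop | *In*; $o$ EEEN; $f$ NE; *Out*; stub $(4,0)$ W |
| Door | *In*; $o$ EENE; *Out*; stubs $(3,0)$ W and $(2,2)$ S |
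| End | $(-1,0)$ E; $(0,-1)$ ENW; $o$ NEEE; *Out* |

A ***stub*** is a dead end, directed towards the rest of the core. In a Door tile, $f$ is marked in the sense of Section 2.1, so closing its door cuts off the stub to its east.

```
      .>.                 .                 .                 .
      ^                   ^                 ^                 ^
      .                   .               . .                 .
      ^                   ^               v ^                 ^
      .     .           .>c>.>.           *>c>.>.       .>.>.>c>.>.
      ^     ^           ^ ^               ^             ^
.>o>.>f     .     .>o>.>f>*<.       .>o>.>f<.         .>o<.
  ^   v     ^       ^                 ^                   ^
  .   .>.>.>.       .                 .                 .>.

    Choice             Stop              Door              End
```

*Figure 1. Four cores. A star marks an odd vertex with a stub straight ahead.*

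Join the east exit of $(i,j)$ to the west entrance of $(i+1,j)$ by the path E N³ E (NES) E³. If $(i,j)$ is a Choice, replace the bracketed steps by E.

Join the north exit of $(i,j)$ to the south entrance of $(i,j+1)$ by the path N E N³ (WNE) N³. If $(i,j+1)$ is an End, replace the bracketed steps by N.

In the border tiles, omit the paths of *Out* that would lead out of the array. The one exception is the east path of tile $(m,m)$, whose endpoint we call $z$.

The drawing has no unintended intersections. A core and the interiors of its two outgoing connectors lie in the local square $[-1,10]^2$. Two such squares overlap only when their hubs differ by $(8,-8)$. The overlap is then the region $[7,10]\times[-1,2]$ of the north-western tile, which that tile does not use.

Every directed route from a hub to a neighbouring hub has length 18. Normally it consists of 6 steps to the exit, 11 along the connector and 1 to the hub. In the two exceptional cases the counts are $8+9+1$ and $6+9+3$. Hence all directed paths from a given vertex to $z$ have the same length.

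The vertex $z$ lies east of every other vertex. Add a vertical line through it, the ***finishing file***, extending equally far up and down. Apply Lemma 6, and choose the board so that this file ends on the top and bottom ranks. Make the file long enough that the rest of the track avoids these ranks and the board has an empty area with more than $4m^2$ slots. We can do this with $n=O(m)$. A wall rules out at most four slots, so a wall can always be wasted in that area.

Direct the niches towards their corridors. The ***main line*** is the track without the stubs, the niches and the finishing file, but including $z$. For a track square off the finishing file, its ***height*** $h$ is minus the length of a directed path from it to $z$. Put $h(z)=0$. Every arc between such squares raises the height by exactly 1. A move ***climbs*** if it raises the height of the mover's pawn.

Colour the squares so that the hubs are *even*. Since 15 is odd, the squares of $f$ and $c$ are even and the starred squares are odd.

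Black starts on the hub of tile $(1,1)$. White starts immediately west of him and moves first. The construction is local, and meets the time and space bounds of Proposition 8.

By Lemma 6, a new wall either closes a door or leaves the track unchanged. Closing a door cuts off only a stub, and is legal whenever both pawns are on the main line.

#### 3.2.2 Course of play

We write $X$ (she) and $Y$ (he) for the two players in either order, and also for the squares of their pawns.

**Lemma 9.** *Suppose $X$ is on the main line and is to move, $Y$ is off the finishing file, and $h(X)>h(Y)$. Then $X$ wins.*

*Proof.* Let $r_X$ and $r_Y$ be the distances to the two goals in the track with all doors open. They agree off the finishing file and at $z$. Player $X$ climbs to $z$ and then follows the file to her goal. No wall can obstruct this route.

We claim that whenever $Y$ is to move,
$$r_X(Y)\ge r_X(X)+2\quad\text{and}\quad r_Y(Y)\ge r_X(X)+2.$$
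This holds after her first step. The first inequality shows that the pawns are not adjacent, so $Y$ moves at most one square. It also shows that he cannot occupy her next square. Her next step then restores both inequalities. By the second, she finishes first. ∎

In particular, a player who is one level below an opponent on the main line must climb or lose.

A ***fork*** is a square of the main line with two outgoing arcs. The forks are the hub of a Cross, the vertex $f$ of a Choice or Stop, and the vertex $c$ wherever both paths of *Out* are present. Except at $f$ in a Stop, the two branches of a fork lead to different exits of the tile.

**Lemma 10.** *Suppose the pawns stand on the two squares immediately after a fork, other than the vertex $f$ of a Stop. Then the player to move wins.*

*Proof.* Let $X$ be to move. She climbs one step on every turn, and by Lemma 9 we may assume that $Y$ always climbs in reply. Neither enters a stub or niche.

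For $Y$ to jump, $X$ must have just stepped onto a square where their routes merge. This is a hub or the vertex $c$ of a Stop, so both must have entered the same tile. Until that happens, the pawns have equal height whenever $X$ is to move. They therefore reach hubs in the same round, in tiles with the same sum of indices. The first such tiles are distinct.

Suppose $X$ is on the hub of $(i,j)$ and $Y$ is on the hub of $(i',j')$, with $i<i'$. The case $i>i'$ is handled in the same way with the directions exchanged. Every exit of a tile can be reached from its hub by climbing steps.

If $j<m$, then $X$ takes the north exit. Her next tile has first index $i$, while his has first index at least $i'$, so the tiles are again distinct.

If $j=m$, then $X$ takes the east exit, towards an End tile. Either $Y$ heads for a different tile and the argument repeats, or he enters the same End tile by its other entrance.

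The last case must eventually occur, since all routes lead to tile $(m,m)$. The two routes into the hub of an End tile arrive from opposite sides, and $X$ steps onto the hub first. The only climbing step for $Y$ is now occupied. His jump is straight, and lands on the square she just left, which is at his own height. So he cannot climb, and $X$ wins by Lemma 9. ∎

*Proof of Proposition 8.* A ***chase*** is a position in which the pawns occupy the ends of an arc of the main line, with the rear pawn to move. In a chase, call the player on the odd square the driver. The initial position is a chase with White driving.

By Lemma 9, the rear player in a chase must climb. This means jumping forwards, which gives another chase, or stepping aside at a fork. By Lemma 10, stepping aside loses everywhere except at $f$ in a Stop. So we need only follow the leapfrogging pawns. There are three possibilities for what lies directly beyond the front pawn.

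1. It is an outgoing arc, and the jump follows that arc.
2. It is a wall, and the jump follows an outgoing arc to one side.
3. It is an incoming arc. Then the jump does not climb, and the rear player loses, unless at a fork.

The rear player in case 3 is never at a fork, since distinct vertices are at least 15 squares apart. Inspection of the cores and connectors shows that case 2 offers a choice only at $f$ in a Choice tile. Case 3 occurs only at the hub of an End, at a starred vertex, and at $f$ in a Door tile whose door is open. Niches have no effect, because they are attached to the sides of straight corridors.

It follows that connectors and Cross, East and North tiles carry the pawns as they would carry the token. We check the other tiles in turn.

*Choice.* The passenger stands on the even square $f$. The driver jumps and may go either way.

*End.* The passenger stands on the hub, and the driver loses by case 3.

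*Door.* The passenger stands on $f$. If the door is open, the driver loses by case 3. If it is closed, the driver jumps north. The driver later stands on the starred square, and the passenger loses by case 3.

*Stop.* The passenger stands on $f$ and the driver jumps east. If the passenger jumps as well, the chase reaches the starred square and the passenger loses. So the passenger steps north.

The pawns are now level, on separate branches leading to $c$. Call the player to move in such a position the *leader*. At first this is the driver. The leader's options are as follows.

- A step down loses, by Lemma 9.
- A step up, short of $c$, forces the opponent to step up too. The leader is unchanged.
- Placing a wall makes the opponent the leader.
- A step onto $c$ starts a chase.

Thus the players alternate in placing walls until the current leader walks to $c$, which the opponent cannot interrupt without losing. Each wall closes a door or has no effect, and all these options are available.

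After an even number of walls, the former driver steps onto the even square $c$, and the other pawn jumps over it from west to east. The roles are exchanged. After an odd number, the passenger steps onto $c$, and the driver jumps from south to north. The roles are unchanged. This is the rule for a Stop.

So every option of the rail game can be carried out on the board, and every other move gives the opponent a forced win. A winning strategy in the rail game therefore yields one in Quoridor. ∎

#### 3.2.3 Storing values

Let $\ell\ge2$ be even. For each $u\in\{0,1\}^\ell$, form a module containing one Door tile, called door $u$. Its inputs are labelled *any* and $(t,\beta)$, for $1\le t\le\ell$ and $\beta\in\{0,1\}$. The inputs *any* and $(t,u_t)$ lead to the Door, and the others lead to an End.

Apply selection to these $2^\ell$ modules. The result is a ***register***, of side $O(2^{\ell/2}\ell)$. A driver entering at *any* can win exactly when some door of the register is closed. A driver entering at $(t,\beta)$ can win exactly when some closed door $u$ has $u_t=\beta$. The register is *empty* if all its doors are open.

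The instruction "***$X$ writes $u$ to $R$***" is the following module of side $O(\ell)$. Its outputs are a *continuation* and connections to the inputs of the register $R$.

1. $X$ becomes the driver and enters a Stop.
2. From the east exit, $X$ is sent as driver to input *any* of $R$.
3. From the north exit, $Y$ either takes the continuation or names a position $t$. In the latter case $X$ is sent as driver to input $(t,u_t)$ of $R$.

Call the write *faithful* if the token reaches the continuation after $X$ has spent one wall, closing door $u$ of $R$, and nothing else has been spent.

**Lemma 11.** *Suppose $R$ is empty. Then $Y$ can ensure that he wins or the write is faithful. If $X$ has a wall, she can ensure that she wins or the write is faithful.*

*Proof.* Player $X$ closes door $u$, and leaves if she gets another turn. If $Y$ spends a wall, the token exits east and $X$ wins at input *any*. Otherwise it exits north. If $Y$ then names a position, $X$ wins by selecting door $u$. If he does not, the write is faithful.

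Player $Y$ never spends. If $X$ leaves at once, she is sent to an empty register and loses. Otherwise she spends one wall and the token exits north. If that wall closed door $u$ of $R$, then $Y$ takes the continuation. If it closed another door $u'$ of $R$, he names a position with $u'_t\ne u_t$ and wins. If $R$ is still empty, any position wins for him. ∎

#### 3.2.4 The reductions

We use the standard view of a circuit as a game [6]. Negations are pushed to the inputs. White picks an argument at each OR gate and Black picks one at each AND gate. White wins if the literal reached is true.

*Proof of Theorem 4.* Take a $k$-register game, with $\ell$ padded to be even. Replace its nodes by modules and wire them in topological order, followed by registers $R_1,\dots,R_k$. A node "$x_i:=u$" becomes a write of $u$ to $R_i$, made by White if $i\le a$ and by Black otherwise. A leaf that tests a bit sends White as driver to the corresponding input of $R_i$.

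The winner of the register game follows a winning strategy at the choice nodes and uses Lemma 11 at the writes. Unless this wins earlier, every write is faithful. So each register is empty until it is written, its writer still has a wall, and the final test gives the correct result. Proposition 8 completes this direction.

Conversely, take a Quoridor position and number the slots by strings of length $\ell$, with $2^\ell=O(n^2)$. Let $T_j(x_1,\dots,x_j)$ be the table recording whether White wins after walls $x_1,\dots,x_j$ have been added. It has an entry for each placement of the pawns, player to move and division of the remaining walls. Illegal entries are zero.

Retrograde analysis of the pawn moves computes this table in time $n^{O(1)}$ from $x_1,\dots,x_j$ and the tables $T_{j+1}(x_1,\dots,x_j,u)$ for all $u$. For $j=k$ no further tables are needed. Hence we can build circuits $C_0,\dots,C_k$ of size $n^{O(1)}$ that compute the tables and their complements from these data.

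Turn the circuits into games. A literal on a bit of $x_i$ becomes a leaf. A literal of $C_j$ on an entry of $T_{j+1}(x_1,\dots,x_j,u)$ becomes a node "$x_{j+1}:=u$", followed by the corresponding output of $C_{j+1}$. By downward induction on $j$, White wins from a gate exactly when it is true. Start at the entry of $T_0$ for the given position. ∎

For Theorem 2 we need a smaller board. Splitting the variables into equal blocks is a standard step in lower bounds from SETH (see [12]). The next lemma fits each block into nearly the least possible area.

**Lemma 12.** *Let*
$$\Phi=Q_1x_1\cdots Q_{k+1}x_{k+1}\;C(x_1,\dots,x_{k+1}),$$
*where each $Q_i$ is $\exists$ or $\forall$, each $x_i$ ranges over $\{0,1\}^\ell$ with $\ell\ge2$ even, and $C$ is a circuit of fan-in two and size $s\ge(k+1)\ell$. For any $a+b=k$, one can construct in time $2^\ell s^{O(1)}$ an instance of QUORIDOR$(a,b)$ with $n=O(2^{\ell/2}s)$ that White wins if $\Phi$ is true and Black wins otherwise.*

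*Proof.* White owns the existential blocks and Black owns the universal ones. For $i=1,\dots,k$, the owner of block $i$ selects one of $2^\ell$ modules, indexed by $u$. That module writes $u$ to $R_i$. As before, the writer is White if $i\le a$ and Black otherwise. By Lemma 7(b), each of these rounds has side $O(2^{\ell/2}\ell)$.

Next, the owner of block $k+1$ selects one of $2^\ell$ modules, again indexed by $u$. That module plays the circuit game for $C$ with $x_{k+1}$ fixed to $u$. A literal on $x_{k+1}$ names the winner at once. A literal on an earlier block sends White as driver to the corresponding register input. Each module has side $O(s)$ and at most $2k\ell$ output labels, so the selection has side $O(2^{\ell/2}s)$.

Wire these parts in order, followed by the $k$ registers. The total side is $O(2^{\ell/2}(k\ell+s))=O(2^{\ell/2}s)$. Correctness follows from Lemma 11, exactly as in Theorem 4. Now apply Proposition 8. ∎

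*Proof of Theorem 2.* Given a circuit with $v$ inputs, add dummy inputs and divide them into $k+1$ blocks of even length $\ell=v/(k+1)+O(1)$. Apply Lemma 12 with every quantifier existential. Building the position and running the supposed algorithm takes time
$$\left(2^{\ell}+2^{\ell(2k+2-\varepsilon)/2}\right)s^{O(1)}.$$
Since $k\ge1$, this is at most $2^{(1-\delta)v}s^{O(1)}$ for $\delta=\min\{1/2,\ \varepsilon/(2k+2)\}$. ∎

*Proof of Corollary 5.* Membership in P follows from Theorem 1. The monotone circuit value problem is P-complete [9], and it is a register game with no writes. For fixed $a$ and $b$, our reduction from such games uses logarithmic space.

The class AW[P] is defined by the following complete problem [1]. The inputs of a circuit are divided into blocks, and integers $k_1,\dots,k_r$ are given. The players alternately set exactly $k_i$ inputs of block $i$ to true, and the first player wants the output to be true. The parameter is $k=\sum k_i$.

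Describe the chosen inputs by $k$ strings of logarithmic length, each quantified as its block is. A circuit of polynomial size can declare the first player to give an invalid or repeated name the loser, and otherwise evaluate the original circuit. Lemma 12, with a dummy last block, gives an equivalent position of polynomial size with $k$ walls in hand. ∎

For Theorem 3 we cannot give each variable its own Stop, since the token visits only $O(m)$ tiles. Instead all variables are set at a single Stop, in an unordered assignment game of the kind studied by Schaefer [13]. One register serves as a pointer, so clauses need no direct connections to their variables.

*Proof of Theorem 3.* By the sparsification lemma [11], ETH rules out time $2^{o(v)}$ for 3-CNF formulas $F$ of total size $v$.

Replace each variable of $F$ by the exclusive or of a pair of new variables. Each clause becomes at most eight clauses of width at most six. By adding unused pairs and repeating clauses, we may assume that the new formula $F'$ has exactly $K=2^\ell$ variables and $K$ clauses, where $\ell$ is even and $K=O(v)$. Index its variables $y_j$ by $j\in\{0,1\}^\ell$. Give each player $K+1$ walls.

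We use one register $R$ and, for each $j$, a module with two doors $(j,0)$ and $(j,1)$. Closing $(j,\beta)$ represents the assignment $y_j=\beta$. The module for $j$ has the following inputs.

- *Clash.* The opponent of the entering driver $X$ picks $\beta$, and $X$ is sent as driver to door $(j,\beta)$.
- *Look up $\beta$*, for $\beta=0,1$. White either sends Black as driver to door $(j,\beta)$, or names a position $t$ and sends him as driver to input $(t,j_t)$ of $R$.

Combine these $K$ modules by selection. Suppose the only closed door of $R$ is $j$. Then Black, entering the combined module as driver at *look up $\beta$*, must select index $j$ or lose to a position where the indices differ. So he can win exactly when door $(j,\beta)$ is closed.

A ***fault*** is present if $R$ is not empty, or both doors of some variable are closed. To ***accuse***, a player chooses between input *any* of $R$ and input *clash*, and enters as driver. The accuser can win exactly when a fault is present.

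The game begins with a Stop at which Black drives. If White leaves it, she must accuse. If Black leaves it, he either accuses or selects a clause of $F'$. In the latter case White picks a literal of that clause, say $y_j=\beta$. Black then writes $j$ to $R$ and goes as driver to *look up $1-\beta$*.

The clause modules and the variable modules have side $O(\ell)$ and $O(\ell)$ labels. The two selections and the register therefore give $m=O(\sqrt K\,\ell)$. There are $3K$ doors, so the supplies sum to at most $m^2$.

Suppose $F$ is satisfiable, and fix a satisfying assignment. At the opening Stop, White plays as follows.

- If Black creates a fault, she leaves and wins.
- If he wastes a wall, she wastes one too.
- If he assigns a variable, she assigns its partner so that their exclusive or agrees with the fixed assignment.

The supplies are equal, so she can always reply. When Black leaves, there is no fault, and the assigned values extend to a satisfying assignment of $F'$. In any clause he selects, she picks a literal that is true in this extension. The opposite door is open, so she wins by Lemma 11.

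Suppose $F$ is unsatisfiable. At each of his turns at the opening Stop, Black leaves and accuses if there is a fault. Otherwise he assigns an unassigned variable, if one remains. He never creates a fault, so White loses if she leaves. Once every variable is assigned and there is no fault, he leaves and selects a false clause. He has spent at most $K$ walls, so he has one for the write. The door opposite to White's literal is closed, and he wins by Lemma 11.

Proposition 8 gives an equivalent position with $n=O(\sqrt v\log v)$. An algorithm running in time $2^{o(n^2/\log^2n)}$ would thus decide $F$ in time $2^{o(v)}$. ∎

## 4 Discussion

We have shown that, under SETH, the time needed to solve Quoridor with a fixed number $k\ge1$ of walls in hand is $n^{2k+\Theta(1)}$. With unrestricted supplies it is $2^{n^{2-o(1)}}$ under ETH. Even the pure race, with no walls left to place, is P-complete.

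Two gaps remain. For fixed $k$, we do not know where the exponent lies between $2k+2$ and $2k+4$. The upper bound treats the two pawns as independent, whereas our reduction keeps them together. It would already be interesting to know whether positions without walls in hand can be solved in time $n^{2+o(1)}$. For unrestricted $k$, the factor $\log^2 n$ in Theorem 3 comes from the connections that carry the bits of an address.

Our positions have $\Theta(n^2)$ walls already on the board. The results therefore do not address play from the starting position, a question raised in [8].

Finally, the reduction depends on the jump rule, unlike the PSPACE-hardness proof in [5]. It does not transfer to Maze Attack, where jumps are forbidden. Whether exhaustive search is nearly optimal for that game, or for Pinko Pallino and Blockade, remains open.
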